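\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\hS}{\widehat{\Sigma}_x}
\newcommand{\hU}{\widehat{\mathrm{U}}}
\newcommand{\hV}{\widehat{\mathrm{V}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A Short Proof of the Error Bound for Supervised Principal Component Regression with Functional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the error bound of Zhang, Sun and Kong for supervised principal component regression with functional responses. It uses Bernstein's inequality, the optimality condition of the Lasso, and the Cauchy--Schwarz inequality. It needs no restricted eigenvalue condition, no empirical process theory and no eigenvector perturbation bound, and it covers a wider range of penalties. The key observation is that the coherence assumption forces the target directions to be dense. This observation also shows that the last clause of the original theorem, that the bound converges to zero, is false as stated. We repair that clause by proving the bound for smaller penalties, for which it does converge to zero.
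\end{abstract}

\noindent{\it Keywords:} Bandable covariance; Coherence; Functional data; Lasso.

\section{Introduction}\label{sec:intro}

Brain imaging studies often record a signal curve and many clinical covariates for each subject. To relate the two, \citet{ZSK} project the $p$ covariates onto $K$ directions chosen with the help of the response. The directions form a matrix $\V^*$ with $s$ nonzero entries, which they estimate by a Lasso solution $\hV$ with penalty $\lambda$. Their main result is that $\|\hV-\V^*\|_{1,2}\lesssim\lambda s^{1/2}$ with probability tending to one. This is their Theorem 2, numbered Corollary 3.3 in an earlier version.

Their analysis, the only one we know of, follows the restricted eigenvalue approach of \citet{BRT}, which requires the penalty to dominate every entry of the gradient of the loss at $\V^*$. They identify two main difficulties: a max norm rate for the banded covariance estimator, and control of the eigenvectors of an estimated cross-covariance matrix. Accordingly, they assume Lipschitz and envelope conditions on a family of random processes, and coherence and eigengap conditions of the kind used in $\ell_\infty$ eigenvector perturbation theory \citep{FWZ}. Our comparison rests on the account of the proof in their main text.

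Our proof avoids both difficulties. The banded estimator is well conditioned, so the loss is strongly convex and the gradient can be measured in the Frobenius norm. In that norm the gradient is bounded, merely because eigenvectors have unit length. Finally, the coherence assumption forces $s\gtrsim p$, so that $\lambda s^{1/2}\gtrsim1$ for every admissible penalty.

Each ingredient has precedents. The treatment of banding is that of \citet{BL}, which we reproduce. The Lasso step is a simple case of the standard argument \citep{BRT,NRWY}. The incompatibility of incoherence and sparsity is an elementary uncertainty principle in the spirit of \citet{DS} and \citet{CSPW}. The new point is that this principle applies to $\V^*$ and removes the need for entrywise estimates.

We make three contributions. First, we prove the error bound in full, under a subset of the original assumptions and with an explicit constant. Second, we show that the accompanying claim of convergence to zero cannot be proved: for the penalties in the original statement, the bound and the error itself stay away from zero. Third, we lower the penalty threshold so that both conclusions hold.

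Section \ref{sec:method} recalls the method, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses them. All proofs are in the supplementary sections at the end. The proof of the error bound is Section \ref{sec:S1}, which depends on no other proof.

For matrices $A$ and $B$, let $\langle A,B\rangle=\tr(A^\T B)$. We write $\|A\|_\F$, $\|A\|_2$ and $\|A\|_1$ for the Frobenius norm, the spectral norm and the largest absolute column sum. Further, $\|A\|_{1,1}=\sum_{i,j}|A_{ij}|$ and $\|A\|_{1,2}=\sum_j\|A_{\cdot j}\|_2$. If $A$ has $K$ columns, then $\|A\|_\F\le\|A\|_{1,2}\le K^{1/2}\|A\|_\F$. Limits are taken as $n,p\to\infty$, constants in $\lesssim$ and $\asymp$ do not depend on $n,p,s,\lambda$, and
\[
r=\{(\log p)/n\}^{1/2}.
\]

\section{Motivation and Methodology}\label{sec:method}

\subsection{Supervised directions and their convex reformulation}

The model is $Y(t)=X^\T\beta(t)+\epsilon(t)$ for $t$ in a compact set $T\subset\mathbb R$ of Lebesgue measure $|T|$. Here $X\in\mathbb R^p$ and $\epsilon$ are centered and independent. Put
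\[
\Sigma_x=E(XX^\T)=(\sigma_{jl}),\qquad a(t)=E\{XY(t)\},\qquad \Sigma_{xy}=\int_Ta(t)a(t)^\T\,{\rm d}t,
\]
with $\Sigma_x$ positive definite. The supervised directions $\W^*=(w_1^*,\ldots,w_K^*)$ successively maximize $w^\T\Sigma_{xy}w$, subject to being orthonormal in the inner product given by $\Sigma_x$.

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma_{xy}$, with orthonormal eigenvectors $\eta_1,\ldots,\eta_p$, and let $\U=(\eta_1,\ldots,\eta_K)$. The target of estimation is
\[
\V^*=\argmin_{\V\in\mathbb R^{p\times K}}\tfrac12\|\Sigma_x^{-1/2}\U-\Sigma_x^{1/2}\V\|_\F^2=\Sigma_x^{-1}\U .
\]
This choice is justified by the following result of \citet{ZSK}, which our error bounds do not use.

\begin{proposition}[Equivalence]\label{prop:eq}
If $\Sigma_{xy}$ has rank $K$, then $\spn\{\V^*\}=\spn\{\W^*\}$.
\end{proposition}

\subsection{Estimation of the directions}

Given independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$, let $\hS$ be the matrix $n^{-1}\sum_iX_iX_i^\T$ with all entries at distance more than $b$ from the diagonal set to zero. Let
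\[
\widehat a(t)=n^{-1}\sum_{i=1}^nX_iY_i(t),\qquad \widehat\Sigma_{xy}=\int_T\widehat a(t)\widehat a(t)^\T\,{\rm d}t,
\]
and let $\hU=(\widehat\eta_1,\ldots,\widehat\eta_K)$ hold the leading orthonormal eigenvectors of $\widehat\Sigma_{xy}$. As usual, signs are chosen so that $\widehat\eta_j^\T\eta_j\ge0$. The estimator is
\begin{equation}\label{eq:est}
\hV=\argmin_{\V\in\mathbb R^{p\times K}}\ \tfrac12\|\hS^{-1/2}\hU-\hS^{1/2}\V\|_\F^2+\lambda\|\V\|_{1,1}.
\end{equation}
It is well defined and unique when $\hS$ is positive definite, which holds on the events considered below.

\section{Theoretical Properties}\label{sec:theory}

Let $\mathcal S$ be the support of $\V^*$ and $s=|\mathcal S|$. The class $\mathcal U(\epsilon_0,\alpha,C)$ of \citet{BL} consists of the covariance matrices with eigenvalues in $[\epsilon_0,1/\epsilon_0]$ such that $\max_j\sum_{l:|l-j|>k}|\sigma_{jl}|\le Ck^{-\alpha}$ for all $k>0$. Note that $\epsilon_0\le1$. Throughout, $K$ is fixed. We list the assumptions of \citet{ZSK}, splitting the fourth into two parts.

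\begin{itemize}
\item[(A1)] Each $X_j/\sigma_{jj}^{1/2}$ is sub-Gaussian with variance proxy $\sigma^2$, $\Sigma_x\in\mathcal U(\epsilon_0,\alpha,C)$, and $b\asymp r^{-1/(\alpha+1)}$. The noise $\epsilon$ is a Gaussian process.
\item[(A2)] The functions $f_{t,j}=X_jY(t)-a_j(t)$ satisfy $\|f_{t,j}-f_{t',j}\|_{Q,2}\le\|\tau_j\|_{Q,2}|t-t'|$ for square integrable $\tau_j$ and every probability measure $Q$. They have a common envelope $F\ge\sup_{t,j}|f_{t,j}|$ with $EF^2<\infty$.
\item[(A3)] $\sup_{t,j}|a_j(t)|\le M$, and $\max_{j,l}|\int_T\beta_j\beta_l|<\infty$.
\item[(A4a)] The coherence $\mu=(p/K)\max_l\sum_{j=1}^K\U_{lj}^2$ is bounded by a constant.
\item[(A4b)] $\lambda_1\asymp K^3pr$, $\lambda_{K+1}=0$, and $\lambda_j-\lambda_{j+1}>\delta$ for $j\le K$, where $\min\{\lambda_K,\delta\}\ge\widetilde CK^3pr$ for a constant $\widetilde C>0$.
\item[(A5)] The entries of $\V^*$ are bounded, and $s=o(r^{-2/3})$.
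\end{itemize}

Their theorem assumes (A1)--(A4), $\log p=o(n)$, and a restricted eigenvalue condition, namely $\langle\V,\hS\V\rangle\ge\kappa_*\|\V\|_{1,2}^2$ on a certain cone. For
\begin{equation}\label{eq:thr}
\lambda\ge4\max\{C_0r\|\V^*\|_1,\ C_0'K/p^{1/2}\},
\end{equation}
with constants $C_0,C_0'>0$, it asserts that $\|\hV-\V^*\|_{1,2}\lesssim\lambda s^{1/2}$ with probability tending to one. It adds that this converges to zero under (A5). The inequality is contained in the following theorem, on taking $c_0=4C_0'K$.

\begin{theorem}[Error bound]\label{thm:main}
Assume (A1), (A4a) and $\log p=o(n)$, and fix any $c_0>0$. With probability tending to one, simultaneously for all $\lambda\ge c_0/p^{1/2}$,
\[
\|\hV-\V^*\|_{1,2}\le\frac{2K^{1/2}}{\epsilon_0}\left\{1+\frac{3(K\mu)^{1/2}}{c_0\epsilon_0^2}\right\}\lambda s^{1/2}.
\]
\end{theorem}

Theorem \ref{thm:main} uses neither (A2), (A3), (A4b) nor the first term of \eqref{eq:thr}, and it holds for any choice of signs in $\hU$. The restricted eigenvalue condition is a by-product of its proof: it holds for all $\V$ with $\kappa_*=\epsilon_0/(2K)$, with probability tending to one.

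The proof also gives the deterministic inequality
\begin{equation}\label{eq:dense}
s\ge\epsilon_0^4\,p/\mu .
\end{equation}
Hence $\lambda s^{1/2}\ge4C_0'K\epsilon_0^2/\mu^{1/2}$ whenever \eqref{eq:thr} holds, and the bound cannot converge to zero. The next theorem shows that the error does not converge to zero either, and that a smaller threshold restores both conclusions. Define
\[
\bar\lambda=\max\{r\|\V^*\|_1,\ n^{-1/4}p^{-1/2}\}.
\]

\begin{theorem}[Consistency]\label{thm:cons}
Assume (A1), (A4b), $\log p=o(n)$, and the envelope condition in (A2) with $EF^2$ bounded in $n$. Fix any $c_0>0$. The following inequalities hold with probability tending to one.
\begin{itemize}
\item[(i)] Under (A4a), $\|\hV-\V^*\|_{1,2}\lesssim\lambda s^{1/2}$ for all $\lambda\ge c_0\bar\lambda$. If (A5) also holds, then $\bar\lambda s^{1/2}\to0$, so $\hV$ is consistent for $\lambda\asymp\bar\lambda$.
\item[(ii)] Under (A4a), $\|\hV-\V^*\|_{1,2}\gtrsim1$ for all $\lambda\ge c_0/p^{1/2}$.
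\item[(iii)] Under (A3), with no bound on the coherence, $\|\hV-\V^*\|_{1,2}\lesssim\lambda s^{1/2}+r^{\alpha/(\alpha+1)}$ for all $\lambda\ge c_0/p^{1/2}$. The last term can be dropped if $\alpha\ge1$.
\end{itemize}
\end{theorem}

Part (iii) shows that the argument also handles sparse $\V^*$, which (A4a) rules out. Part (ii) disproves the original convergence claim, since all the original assumptions can hold at once.

\begin{example}
Let $p=\lfloor n^{1/4}\rfloor$ and $T=[0,1]$, and let $X$ have independent uniform $\pm1$ entries. Take $\beta(t)=r^{1/2}\mathbf 1_p$ and $\epsilon(t)=\xi\sim N(0,1)$ for all $t$, and choose $b$ as in (A1). Then $\Sigma_x=I$ and $\Sigma_{xy}=r\mathbf 1_p\mathbf 1_p^\T$. So $K=1$, $\lambda_1=pr$, $\V^*=\U=p^{-1/2}\mathbf 1_p$ and $\mu=1$, and (A4) holds with $\delta=pr/2$. Condition (A2) holds with $\tau_j=0$ and $F=|Y(0)|+r^{1/2}$, and $EF^2$ is bounded because $EY(0)^2=pr+1\to1$. Conditions (A1) and (A3) are immediate, and (A5) holds because $s=p=o\{(n/\log p)^{1/3}\}$. The restricted eigenvalue condition holds with probability tending to one, as noted above. Yet by Theorem \ref{thm:cons}(ii), $\hV$ is inconsistent for every $\lambda$ satisfying \eqref{eq:thr}.
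\end{example}

\section{Discussion}\label{sec:disc}

The error bound of \citet{ZSK} is correct, and it follows from the conditioning of $\hS$ and the density of $\V^*$. At the threshold \eqref{eq:thr} it gives no better than a bounded error, which explains why no information on the sample eigenvectors is needed. Consistency needs that information only in the Euclidean norm.

By \eqref{eq:dense}, conditions (A1), (A4a) and (A5) together force $p=o\{(n/\log p)^{1/3}\}$. A consistency theory for sparse directions with $p$ exponential in $n$ therefore requires different assumptions. Our lower bound concerns the matrix $\hV$. It says nothing about the span of $\hV$, about prediction, or about penalties chosen by cross-validation.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Write $\Delta=\hV-\V^*$ and $R=\hU-\hS\V^*$. Since $\Sigma_x\V^*=\U$, we have $\|\V^*\|_\F\le K^{1/2}/\epsilon_0$ and
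\begin{equation}\label{eq:R}
\|R\|_\F\le\|\hU-\U\|_\F+\|\hS-\Sigma_x\|_2\,K^{1/2}/\epsilon_0 .
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:S1}

\noindent{\it Step 1: $\hS$ is well conditioned.}
We use two textbook facts \citep[Sections 2.7--2.8]{Ver}. A centered product of two sub-Gaussian variables is sub-exponential, with norm at most a constant times the product of their sub-Gaussian norms. Bernstein's inequality says that an average of $n$ independent centered variables with sub-exponential norm at most $L$ exceeds $u$ in absolute value with probability at most $2\exp\{-cn\min(u^2/L^2,u/L)\}$, where $c>0$ is absolute.

Let $0<u\le1$. By (A1) and a union bound, all entries of $n^{-1}\sum_iX_iX_i^\T-\Sigma_x$ are at most $u$ in absolute value with probability at least $1-2p^2e^{-c_1nu^2}$, where $c_1=c_1(\sigma,\epsilon_0)>0$. In that case, by symmetry of the matrices,
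\begin{equation}\label{eq:band}
\|\hS-\Sigma_x\|_2\le\|\hS-\Sigma_x\|_1\le(2b+1)u+Cb^{-\alpha}.
\end{equation}
Take $u=\epsilon_0/(8b+4)$. Since $r\to0$, we have $b\to\infty$ and $nu^2/\log p\asymp(br)^{-2}\to\infty$. So the event $\mathcal A=\{\|\hS-\Sigma_x\|_2\le\epsilon_0/2\}$ has probability tending to one. On $\mathcal A$ we have $\hS\succeq(\epsilon_0/2)I$.

\medskip
\noindent{\it Step 2: the optimality condition.}
On $\mathcal A$, the minimizer in \eqref{eq:est} satisfies $\hS\hV-\hU+\lambda Z=0$, that is,
\begin{equation}\label{eq:kkt}
\hS\Delta=R-\lambda Z,
\end{equation}
where $|Z_{ij}|\le1$ and $Z_{ij}\hV_{ij}=|\hV_{ij}|$. Off $\mathcal S$ we have $\Delta_{ij}=\hV_{ij}$, so $Z_{ij}\Delta_{ij}\ge0$. Taking the inner product of \eqref{eq:kkt} with $\Delta$ gives
\[
\frac{\epsilon_0}{2}\|\Delta\|_\F^2\le\langle R,\Delta\rangle+\lambda\sum_{(i,j)\in\mathcal S}|\Delta_{ij}|\le\big(\|R\|_\F+\lambda s^{1/2}\big)\|\Delta\|_\F .
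\]
Hence, for every $\lambda\ge0$,
\begin{equation}\label{eq:basic}
\|\Delta\|_{1,2}\le(2K^{1/2}/\epsilon_0)\big(\lambda s^{1/2}+\|R\|_\F\big).
\end{equation}
The columns of $\U$ and $\hU$ are unit vectors, so \eqref{eq:R} gives $\|R\|_\F\le3K^{1/2}$ on $\mathcal A$.

\medskip
\noindent{\it Step 3: $\V^*$ is dense.}
Every entry of $\U$ is at most $(\mu K/p)^{1/2}$ in absolute value, and $\Sigma_x^{-1}\succeq\epsilon_0I$. By the Cauchy--Schwarz inequality on $\mathcal S$,
\begin{equation}\label{eq:unc}
\epsilon_0K\le\langle\U,\V^*\rangle\le(s\mu K/p)^{1/2}\|\V^*\|_\F\le(s\mu/p)^{1/2}K/\epsilon_0 .
\end{equation}
This is \eqref{eq:dense}. For $\lambda\ge c_0/p^{1/2}$ it gives $\lambda s^{1/2}\ge c_0\epsilon_0^2/\mu^{1/2}$. So on $\mathcal A$,
\[
\|R\|_\F\le3K^{1/2}\le\frac{3(K\mu)^{1/2}}{c_0\epsilon_0^2}\,\lambda s^{1/2},
\]
and \eqref{eq:basic} completes the proof. \qed

\section{Proof of Theorem \ref{thm:cons}}\label{sec:S2}

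Steps 1 and 2 above and inequality \eqref{eq:unc} do not require $\mu$ to be bounded. It remains to replace the estimate $\|R\|_\F\le3K^{1/2}$ by a sharper one. We use the Davis--Kahan theorem in the form of \citet{YWS}: if $v$ and $\widehat v$ are unit eigenvectors for the $j$th largest eigenvalues of symmetric matrices $A$ and $\widehat A$, if $\widehat v^\T v\ge0$, and if the $j$th eigenvalue of $A$ is at distance at least $\delta$ from the others, then $\|\widehat v-v\|_2\le2^{3/2}\|\widehat A-A\|_2/\delta$.

\begin{lemma}\label{lem:R}
Under the common assumptions of Theorem \ref{thm:cons}, with probability tending to one,
\[
\|R\|_\F\lesssim\min(b,p)\,r+n^{-1/4}.
\]
\end{lemma}

\begin{proof}
In Step 1 take $u=(3/c_1)^{1/2}r$, for which the failure probability is at most $2/p$. Since $b^{-\alpha}\asymp br$, \eqref{eq:band} gives $\|\hS-\Sigma_x\|_2\lesssim br$. If $b\ge p$, banding changes nothing and the same norm is at most $pu$. Thus $\|\hS-\Sigma_x\|_2\lesssim\min(b,p)r$.

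Next let $D^2=\int_T\|\widehat a(t)-a(t)\|_2^2\,{\rm d}t$. Each $\widehat a_j(t)$ has mean $a_j(t)$ and variance at most $EF^2/n$, so $ED^2\lesssim p/n$. By Markov's inequality, with probability tending to one, $D^2\le p(\log p)^{1/2}/n=pr\,n^{-1/2}$. Also $\int_T\|a(t)\|_2^2\,{\rm d}t=\tr\Sigma_{xy}\le K\lambda_1\lesssim pr$. Expanding $\widehat a\widehat a^\T-aa^\T$ and applying the Cauchy--Schwarz inequality,
\[
\|\widehat\Sigma_{xy}-\Sigma_{xy}\|_2\le2(K\lambda_1)^{1/2}D+D^2\lesssim pr\,n^{-1/4}.
\]
As $\delta\gtrsim pr$, the Davis--Kahan theorem gives $\|\hU-\U\|_\F\lesssim n^{-1/4}$. Now apply \eqref{eq:R}.
\end{proof}

We work on the intersection of $\mathcal A$ with the event of Lemma \ref{lem:R}.

\medskip
\noindent{\it Part (i).}
We have $\epsilon_0\le\eta_1^\T\Sigma_x^{-1}\eta_1\le(\mu K/p)^{1/2}\|\V^*\|_1$, so $\|\V^*\|_1\gtrsim p^{1/2}$. With \eqref{eq:dense} this yields $\bar\lambda s^{1/2}\gtrsim pr+n^{-1/4}\gtrsim\|R\|_\F$, and the bound follows from \eqref{eq:basic}. In the other direction, $\|\V^*\|_1\le s^{1/2}\|\V^*\|_\F\lesssim s^{1/2}$ and $s\le Kp$. Hence $\bar\lambda s^{1/2}\lesssim sr+n^{-1/4}$, which tends to zero under (A5).

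\medskip
\noindent{\it Part (ii).}
We may assume $\|\Delta\|_\F\le\epsilon_0K^{1/2}/2$, since otherwise the claim holds. Then $\langle\U,\hV\rangle\ge\epsilon_0K/2$ and $\|\hV\|_\F\le2K^{1/2}/\epsilon_0$. Let $m$ be the number of nonzero entries of $\hV$. The argument of \eqref{eq:unc}, applied to $\hV$, gives $m^{1/2}\ge(\epsilon_0^2/4)(p/\mu)^{1/2}$. On those $m$ entries $|Z_{ij}|=1$. Using \eqref{eq:kkt} and $\|\hS\|_2\le2/\epsilon_0$, we obtain
\[
\frac{c_0\epsilon_0^2}{4\mu^{1/2}}\le\lambda m^{1/2}\le\lambda\|Z\|_\F\le\|R\|_\F+\frac{2}{\epsilon_0}\|\Delta\|_\F .
\]
The left side is bounded away from zero, while $\|R\|_\F\lesssim br+n^{-1/4}\to0$. Therefore $\|\Delta\|_{1,2}\ge\|\Delta\|_\F\gtrsim1$.

\medskip
\noindent{\it Part (iii).}
For each $l$, $\lambda_K\sum_{j=1}^K\U_{lj}^2\le(\Sigma_{xy})_{ll}\le M^2|T|$. Since $\lambda_K\gtrsim pr$, this gives $\mu\lesssim1/r$. By \eqref{eq:dense}, $\lambda s^{1/2}\gtrsim r^{1/2}\gtrsim n^{-1/4}$. The bound now follows from \eqref{eq:basic}, Lemma \ref{lem:R} and $br\asymp r^{\alpha/(\alpha+1)}$. If $\alpha\ge1$, then $r^{\alpha/(\alpha+1)}\le r^{1/2}\lesssim\lambda s^{1/2}$ for large $n$. \qed

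\section{Proof of Proposition \ref{prop:eq}}

By the variational characterization of eigenvectors, the vectors $\Sigma_x^{1/2}w_k^*$ are the $K$ leading orthonormal eigenvectors of $\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_x^{-1/2}$. This matrix has rank $K$, so they span its range, which is $\spn\{\Sigma_x^{-1/2}\U\}$. Multiplying by $\Sigma_x^{-1/2}$ gives the claim. \qed

\end{document}
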